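# The Limit of Cut Optimization in Sparse Recursive Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the optimization of cuts can improve the separation condition of Dasgupta, Hopcroft, Kannan and Mitra for sparse planted partitions. In their model there are $k$ clusters of linear size, degrees are at most $d$, and each vertex has a prescribed number of neighbors in each cluster. Their spectral algorithm needs $d/2+c_0\sqrt{dk}$ of these neighbors to lie in the vertex's own cluster. For large constant $d$, we show that the limit for cut optimization is $d/2+P_*\sqrt d\pm O(d^{1/3})$, where $P_*\approx 0.7632$ is the Parisi constant.

The lower bound uses two equal clusters with inner degree $d/2+c\sqrt d$, where $0\le c<P_*$. There, every cut that is minimum for its part sizes has vanishing correlation with the clusters as $d$ grows. Above the limit, recursively taking exact minimum ratio cuts recovers any fixed number of clusters without error.

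## 1 Introduction

To cluster a graph is to divide its vertices into groups of the same type. A common strategy is to split the graph in two and recurse, and the split is usually chosen in one of two ways.

1. Spectral rules read the split from the second eigenvector.
2. Optimization rules take the best split under an objective such as bisection width, ratio cut or conductance.

The first kind of rule is often presented as a relaxation of the second. Dasgupta, Hopcroft, Kannan and Mitra [10] analyzed it without that interpretation. One of their settings is a sparse model in which each vertex of cluster $T_r$ has exactly $d_{rs}$ neighbors in cluster $T_s$. They recover the clusters when the *margin* $\min_r d_{rr}-d/2$ is at least $c_0\sqrt{dk}$. They close by asking how an optimization function could give more leverage in this model.

We measure that leverage for objectives built from part sizes and cut sizes. Our main result is a lower bound. Take two equal clusters, large degree, and margin $c\sqrt d$ with $0\le c\le P_*$. Then every partition into a bounded number of parts has a *decoy*. The decoy has the same part sizes and nearly the same edge counts between parts, but each of its parts is divided evenly between the two clusters. If $c<P_*$ and the partition is correlated with the clusters, there is also such an evenly divided partition that cuts fewer edges. So an exact optimizer misses the clusters, whatever part sizes it favors.

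We then show that the bound is tight. With margin $P_*\sqrt d+O(d^{1/3})$, every minimum ratio cut respects the clusters exactly, and no cleanup phase is needed. Here the clusters may have different sizes and degrees, and the leading term does not depend on $k$. For comparison, the second eigenvector needs margin about $\sqrt d$ even for two equal clusters.

Both results concern the location of the optimum. We do not claim that it can be found in polynomial time. Nor is the lower bound information-theoretic, since the exact degree constraints can identify the clusters at smaller margins [5].

## 2 Model

The vertex set $V=[n]$ is divided into clusters $T_1,\dots,T_k$ of sizes $n_r\ge w_{\min}n$. We fix nonnegative integers $d_{rs}$ with $n_rd_{rs}=n_sd_{sr}$, with $n_rd_{rr}$ even, and with $\sum_s d_{rs}\le d$. The input is a uniformly random simple graph in which every vertex of $T_r$ has $d_{rs}$ neighbors in $T_s$. Its adjacency matrix is $\widehat A$, and we put $A_{uv}=d_{rs}/n_s$ for $u\in T_r$, $v\in T_s$. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed.

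Write $e(S,S')=\mathbf 1_S^T\widehat A\mathbf 1_{S'}$ and $\bar S=V\setminus S$. The *ratio* of a nontrivial cut is $n\,e(S,\bar S)/(|S||\bar S|)$. A *$q$-partition* $\sigma=(S_1,\dots,S_q)$ of $V$ may have empty parts. Its matrix of edge counts is $M(\sigma)=(e(S_a,S_b))_{a,b}$.

**The Parisi constant.** Let $G$ be an $n\times n$ matrix of independent standard Gaussians, and let $W=W(G)=(G+G^T)/\sqrt{2n}$. Then $\|W\|\le3$ w.h.p. The only result on spin glasses that we assume is the existence of the ground state energy [12]: there is a constant $P_*\in(0,1]$ such that
$$\frac1{2n}\max_{\tau\in\{\pm1\}^n}\tau^TW\tau\to P_*\quad\text{in probability.}\tag{1}$$
Numerically $P_*\approx0.7632$; see [11].

**The symmetric instance.** Here $k=2$, $n$ is divisible by 4, $n_1=n_2=n/2$, and
$$d_{11}=d_{22}=d/2+c\sqrt d,\qquad d_{12}=d_{21}=d/2-c\sqrt d .$$
Let $\mathbf t=\mathbf 1_{T_1}-\mathbf 1_{T_2}$. For a $q$-partition put
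$$p_a=\frac{|S_a|}{n},\qquad \delta_a=\frac{|S_a\cap T_1|-|S_a\cap T_2|}{n}.$$
The partition is *blind* if $|\delta_a|\le1/n$ for every $a$.

**Theorem 1.** *For each $q\ge2$ there is $C_q$ such that, in the symmetric instance with $d\ge C_q$ and $0\le c\le P_*$, the following hold w.h.p.*

*(a) For every $q$-partition $\sigma$ there is a blind $\sigma'$ with the same part sizes and $\|M(\sigma')-M(\sigma)\|_F\le C_qd^{1/3}n$.*

*(b) For every $q$-partition $\sigma$ there is a blind $\sigma'$ with the same part sizes such that, for all $a$,*
$$e(S'_a,\bar S'_a)\le e(S_a,\bar S_a)-2(P_*-c)\,\delta_a(\sigma)^2\sqrt d\,n+C_qd^{1/3}n .$$

*(c) Take an independent uniformly random $d$-regular graph on $V$. For every $q$-partition of either graph, the other graph has a $q$-partition with the same part sizes whose matrix of edge counts is within $C_qd^{1/3}n$ in Frobenius norm.*

The clusters affect the edge counts at the scale $c\sqrt d\,n$. So for fixed $c>0$ the errors above are of lower order. Summing (b) over $a$ gives a statement about exact optimizers.

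**Corollary 2.** *In the setting of Theorem 1 with $c<P_*$, w.h.p. every $q$-partition that cuts the fewest edges among those with its part sizes satisfies*
$$\sum_a\delta_a^2\le\frac{qC_q}{2(P_*-c)}\,d^{-1/6}.$$

This covers the minimizers of every objective $F(|S|,e(S,\bar S))$ that is strictly increasing in its second argument. Since the graph is regular, it covers bisection width, ratio cut, normalized cut and conductance. It also covers modularity with at most $q$ parts. The planted bisection has $\sum_a\delta_a^2=1/2$, so it is not a minimum bisection once the margin is below $P_*\sqrt d-2C_2d^{1/3}$.

For the matching upper bound we return to the general model.

**Separation Condition.** For a constant $K$ and every $r$,
$$d_{rr}\ge d/2+m,\qquad\text{where } m=P_*\sqrt d+Kd^{1/3}.\tag{2}$$

**Theorem 3.** *For each $w_{\min}>0$ there are $K$ and $d_0$ such that the following holds w.h.p. whenever $d\ge d_0$ and (2) is satisfied. If $k\ge2$, each side of every minimum ratio cut is a union of clusters. Moreover, Algorithm 1, which computes exact minimum ratio cuts and is not given $k$, returns $T_1,\dots,T_k$.*

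## 3 Related Work

Showing that a planted cut is optimal goes back to Bui et al. [6] and Boppana [4]. For the symmetric instance, the best previous range that we know of comes from Brito et al. [5]. They recover the clusters efficiently when the margin exceeds $\sqrt{d-1}$. In that range $\mathbf t$ is the second eigenvector, and the eigenvalue bound certifies that its cut is optimal.

Below that margin $\mathbf t$ lies inside the bulk of the spectrum, where Barucca [2] proposed to search for it. Bandeira et al. [1] give evidence that a noisy version of the model is computationally hard in the corresponding range. For large $d$, Theorem 3 reaches below the spectral threshold by a constant factor. Theorem 1 shows that this factor cannot be improved.

Dembo, Montanari and Sen [11] proved that a random $d$-regular graph has bisection width $(d/4-P_*\sqrt d/2+o(\sqrt d))n$. They also compared this with the value of a planted cut to obtain a test for the model with independent edges. That comparison suggests our constant, but it does not locate the optimum in the planted graph. For this one must control partially correlated cuts, unbalanced cuts, and cuts very close to the planted one. Indeed, with independent edges and constant degree, the planted bisection is not the minimum one even for large gaps [9].

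Sen [14] extended the Gaussian comparison of [11] to other optimization problems, and Jagannath and Sen [13] treated unbalanced cuts. Our Fact 4 adapts that comparison to block-regular graphs and to all attainable edge counts. Comparing sparse graphs through their attainable edge counts, as in Theorem 1(c), follows Bollobás and Riordan [3].

We borrow two further ideas. Lemma 6 follows Chatterjee's proof of disorder chaos [7]. The use of many nearly orthogonal configurations to get estimates that are uniform over all centers is due to Subag [15] and to Chen, Panchenko and Subag [8]. Our Lemma 7 is a relative of [8, Theorem 8], with a prescribed matrix of energies in place of a maximum energy. We prove the versions that we need.

## 4 Lower Bound

### 4.1 Sketch

The indicator of a part is the sum of a constant vector, a multiple of $\mathbf t$, and a residual that sums to zero on each cluster. Since the degrees are exact, these three pieces contribute separately to the edge counts. The graph acts on residuals much as $\sqrt d\,W$ does.

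The noise $W$ contains a bisection $\tau$, orthogonal to $\mathbf t$, whose cut is as good as a planted one of margin $P_*\sqrt d$. We rebuild the given partition around $\tau$ instead of $\mathbf t$. The difficulty is that $\tau$ depends on $W$, so the noise is no longer fresh when we choose the new residuals. We overcome this by showing that whatever the residuals can achieve around one fixed bisection, they can achieve around all bisections simultaneously.

### 4.2 Proof

Unless indicated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $q$ and $w_{\min}$. Matrix error terms are in Frobenius norm.

For $S\subseteq V$, the *residual* $\mathbf w_S$ is obtained from $\mathbf 1_S$ by subtracting its mean on each cluster. The *type* of $\sigma$ is the array $(|S_a\cap T_r|)_{a,r}$. For a symmetric matrix $B$ put
$$Q_B(\sigma)=(\mathbf w_{S_a}^TB\,\mathbf w_{S_b})_{a,b}.$$
Residuals have entries in $[-1,1]$, and $\sum_a\|\mathbf w_{S_a}\|^2\le n$. Hence, if $\sigma$ and $\sigma'$ differ on at most $\eta n$ vertices,
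$$\|Q_B(\sigma)\|_F\le\|B\|n,\qquad\|Q_B(\sigma)-Q_B(\sigma')\|_F\le3\sqrt\eta\,\|B\|n.\tag{3}$$

We use the same notions for other clusterings. A superscript $\tau$ refers to the two sides of a balanced sign vector $\tau$. A superscript $0$ refers to the single cluster $V$.

Take $W$ independent of the graph, and define $Z_{uv}=\sqrt{nA_{uv}}\,W_{uv}$. The following comparison holds in the general model. It is proved after Section 5.

**Fact 4.** *W.h.p., for every $q$-partition $\sigma$ there are $\sigma',\sigma''$ of the same type as $\sigma$ with*
$$Q_Z(\sigma')=Q_{\widehat A}(\sigma)+O(d^{1/3}n),\qquad Q_{\widehat A}(\sigma'')=Q_Z(\sigma)+O(d^{1/3}n).$$

For the rest of this section the clusters are those of the symmetric instance. We first show how to make a partition blind.

**Lemma 5.** *(i) Suppose $\|W\|\le3$ and $|\delta_a(\sigma)|\le\eta$ for all $a$, where $\eta\ge1/n$. Then some blind $\sigma'$ with the same part sizes has $Q_W(\sigma')=Q^0_W(\sigma)+O(\sqrt\eta\,n)$.*

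*(ii) Fix $\varepsilon>0$. W.h.p., for every $\sigma$, some blind $\sigma'$ with the same part sizes has $\|Q_W(\sigma')-Q_W^0(\sigma)\|_F\le\varepsilon n$.*

*Proof.* (i) The number of parts of odd size is even, so a blind type with these part sizes exists. We reach it by moving $O(\eta n)$ vertices, and (3) bounds the change in $Q^0_W$. Since $\mathbf w^0_{S_a}=\delta_a\mathbf t+\mathbf w_{S_a}$, we also have
$$Q^0_W(\sigma')=Q_W(\sigma')+O(1)\quad\text{for blind }\sigma'.\tag{4}$$

(ii) Label each partition by its part sizes and by the entrywise floor of $Q_W^0(\sigma)$. When $\|W\|\le3$, the labels lie in a fixed set of polynomial size. For each label that occurs, pick a uniformly random representative.

The law of $W$ is invariant under permutations of $V$. So, given that a label occurs, its representative is uniform among the partitions with those part sizes. By Hoeffding's inequality and a union bound, w.h.p. all representatives have $|\delta_a|\le n^{-1/4}$ for every $a$. Apply (i) to the representative of $\sigma$. □

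Next we show that a small perturbation of the noise produces nearly orthogonal residuals. Fix a balanced $\tau$, a type relative to $\tau$, a $q\times q$ matrix $Y$, and $\beta>0$. Put $\psi(X)=(1+\|X-Y\|_F^2)^{1/2}$. On the partitions of this type define the probability measure
$$\nu_G(\sigma)\propto\exp\big(-\beta\,\psi(Q^\tau_{W(G)}(\sigma))\big).$$

**Lemma 6.** *Let $G,G'$ be standard Gaussian matrices with entrywise correlation $\zeta\in[0,1)$. Given them, draw $\sigma\sim\nu_G$ and $\sigma'\sim\nu_{G'}$ independently. For fixed $q,\beta,\zeta$ and each $a$,*
$$\phi(\zeta):=\mathbf E\big[(\mathbf w^\tau_{S_a}\cdot\mathbf w^\tau_{S'_a}/n)^2\big]\to0,$$
*uniformly in $\tau$, the type and $Y$.*

*Proof.* We omit the superscript $\tau$. Constants $C_j$ may depend on $j,q,\beta$. Let $R(\sigma,\sigma')=\max_{a,b}|\mathbf w_{S_a}\cdot\mathbf w_{S'_b}|/n$.

When $\zeta=0$, invariance under the permutations that preserve $\tau$ makes $\sigma$ and $\sigma'$ independent and uniform. Given $\sigma$, the product $\mathbf w_{S_a}\cdot\mathbf w_{S'_b}=\mathbf w_{S_a}\cdot\mathbf 1_{S'_b}$ is the sum of two samples without replacement from mean-zero populations in $[-1,1]$. Hoeffding's inequality gives
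$$\mathbf E_{\zeta=0}\,[R^{2j}]\le C_jn^{-j}.\tag{5}$$

Define the matrices $y^{ab}_\sigma=(\mathbf w_{S_a}\mathbf w_{S_b}^T+\mathbf w_{S_b}\mathbf w_{S_a}^T)/(2n)$. Then
$$Q_W(\sigma)_{ab}=\sqrt{2n}\,\langle G,y^{ab}_\sigma\rangle,\qquad|\langle y^{ab}_\sigma,y^{a'b'}_{\sigma'}\rangle|\le R(\sigma,\sigma')^2 .$$
Let $\Phi(G)=\sum_\sigma\nu_G(\sigma)y_\sigma^{aa}$. Its Hermite expansion gives
$$\phi(\zeta)=\mathbf E\langle\Phi(G),\Phi(G')\rangle=\sum_{j\ge0}\frac{\|\mathbf E\nabla^j\Phi\|_F^2}{j!}\,\zeta^j .$$
The coefficients sum to $\mathbf E\|\Phi\|_F^2\le1$.

By induction on $j$, the tensor $\nabla^j\Phi(G)$ is a sum of at most $C_j$ terms of the form
$$n^{j/2}\sum_{\sigma^0,\dots,\sigma^j}\Big(\prod_{i=0}^j\nu_G(\sigma^i)\Big)\,h\cdot y_0\otimes\dots\otimes y_j .$$
Here each $y_l$ is one of the $y^{ab}_{\sigma^i}$. The factor $h$ is a constant times a product of partial derivatives of $\psi$ of positive order, evaluated at the matrices $Q_W(\sigma^i)$. Indeed, each differentiation contributes one factor $\sqrt{2n}\,y$, and differentiating a normalizing constant introduces one new $\sigma^i$. All these derivatives of $\psi$ are bounded, so $|h|\le C_j$.

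Let $G''$ be independent of $G$. Hölder's inequality and (5) give
$$\|\mathbf E\nabla^j\Phi\|_F^2=\mathbf E\langle\nabla^j\Phi(G),\nabla^j\Phi(G'')\rangle\le C_jn^j\,\mathbf E_{\zeta=0}[R^{2j+2}]\le C'_j/n .$$
Thus $\limsup_n\phi(\zeta)\le\zeta^j$ for every $j$, with the stated uniformity. □

We can now move the residuals from $\mathbf t$ to any other bisection.

**Lemma 7.** *Fix $\varepsilon>0$. W.h.p. the following holds for all balanced $\tau$ and all $q$-partitions $\sigma$. There is a $\sigma'$, whose type relative to $\tau$ equals the type of $\sigma$ relative to $\mathbf t$, such that for all $a$,*
$$\|Q^\tau_W(\sigma')-Q_W(\sigma)\|_F\le\varepsilon n,\qquad|\mathbf w^\tau_{S'_a}\cdot W\tau|\le\varepsilon n,\qquad|\mathbf w^\tau_{S'_a}\cdot\mathbf t|\le\varepsilon n .$$

*Proof.* We take $\varepsilon<1$ and prove the bounds with $13\varepsilon$.

*Feasible targets.* A *target* is a type together with an integer matrix $Y$ whose entries are at most $4n$ in absolute value. There are polynomially many targets. For a given target, let $D_\tau(G)$ be the minimum of $\|Q_W^\tau(\sigma)-Y\|_F$ over the partitions of that type relative to $\tau$.

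The law of $D_\tau$ does not depend on $\tau$. By (3), it is $\sqrt{2n}$-Lipschitz in $G$. Hence
$$\Pr\big[|D_\tau-\mathbf ED_\tau|>\varepsilon n\big]\le2e^{-\varepsilon^2n/4}.\tag{6}$$
Call the target *feasible* if $\mathbf ED_\tau\le2\varepsilon n$. Apply (6) with $\tau=\mathbf t$ to all targets. It follows that w.h.p., for every $\sigma$, the type of $\sigma$ and the floor of $Q_W(\sigma)$ form a feasible target.

*Many solutions.* Fix $\tau$ and a feasible target, and let $\ell=\lceil36q^2/\varepsilon^2\rceil$. Let $\Omega$ be the closed set of matrices $G$ for which there are $\sigma^1,\dots,\sigma^\ell$ of the given type, with residuals $\mathbf w_a^i$ relative to $\tau$, such that
$$\|Q^\tau_{W(G)}(\sigma^i)-Y\|_F\le11\varepsilon n,\qquad|\mathbf w^i_a\cdot\mathbf w^j_a|\le n/\ell\quad(i\ne j,\ a\le q).\tag{7}$$
We claim that $\Pr[\Omega]\ge1/2$ for large $n$, uniformly in $\tau$ and the target.

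Put $G^i=\sqrt{1-\varepsilon^2}\,G+\varepsilon\widetilde G^i$, where the $\widetilde G^i$ are independent copies of $G$. Draw $\sigma^i\sim\nu_{G^i}$ with $\beta=2\varepsilon^{-1}\log q$. There are at most $q^n$ partitions, so the value of $\psi$ at $\sigma^i$ exceeds its minimum by more than $\varepsilon n$ with probability at most $q^{-n}$. Together with (6), this gives $\|Q^\tau_{W(G^i)}(\sigma^i)-Y\|_F\le5\varepsilon n$ w.h.p.

Also $\|W(G^i)-W(G)\|\le6\varepsilon$ w.h.p., so (3) gives the first part of (7). Lemma 6 with $\zeta=1-\varepsilon^2$ gives the second. This proves the claim.

*All bisections at once.* By Gaussian isoperimetry, $G$ is within Frobenius distance $2\sqrt n$ of $\Omega$ except with probability $e^{-2n}$. So w.h.p. this holds for all of the at most $2^n$ vectors $\tau$ and all feasible targets.

Given $\tau$ and a feasible target, take $G_0\in\Omega$ within that distance of $G$, and take partitions satisfying (7) for $G_0$. The matrix $B=W(G)-W(G_0)$ has $\|B\|_F^2\le8$.

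By (7), the Gram matrix of $(\mathbf w_a^i)_{i\le\ell}$ has norm at most $2n$. Likewise, that of $(\mathbf w_a^i\otimes\mathbf w_b^i)_{i\le\ell}$ has norm at most $2n^2$. Since $\|W\tau\|^2\le9n$, we get
$$\sum_{i\le\ell}\Big(\|Q^\tau_B(\sigma^i)\|_F^2+\sum_a(\mathbf w_a^i\cdot W\tau)^2+\sum_a(\mathbf w^i_a\cdot\mathbf t)^2\Big)\le(16q^2+18q+2q)n^2\le\ell\varepsilon^2n^2 .$$
Some summand is at most $\varepsilon^2n^2$, and we take the corresponding $\sigma^i$ as $\sigma'$. The error in $Q$ is at most $11\varepsilon n+\varepsilon n+q\le13\varepsilon n$. □

This gives the decoys in the Gaussian model.

**Lemma 8.** *Fix $\gamma\in[0,P_*]$ and $\varepsilon>0$. W.h.p., for every $\sigma$ there is a blind $\sigma'$ with the same part sizes and*
$$\|Q_W(\sigma')-Q_W(\sigma)-2\gamma n\,\delta\delta^T\|_F\le\varepsilon n,\qquad\text{where }\delta=\delta(\sigma).$$

*Proof.* Let $\mathcal B$ be the set of sign vectors that sum to zero on both $T_1$ and $T_2$. The law of $W$ is invariant under conjugation by diagonal sign matrices. So a randomly chosen maximizer in (1) is uniform on the cube, and w.h.p. it is within Hamming distance $n^{2/3}$ of $\mathcal B$. Thus the maximum of $\tau^TW\tau$ over $\mathcal B$ is $2P_*n+o(n)$. By symmetry, the minimum is $-2P_*n+o(n)$.

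Swaps of two coordinates within a cluster connect $\mathcal B$, and each swap changes $\tau^TW\tau$ by $O(\sqrt n)$. Hence some $\tau\in\mathcal B$ has $\tau^TW\tau=2\gamma n+o(n)$.

Apply Lemma 7 to this $\tau$ with accuracy $\eta$, and call the resulting partition $\sigma''$. It has the same part sizes as $\sigma$, and
$$\mathbf w^0_{S''_a}=\delta_a\tau+\mathbf w^\tau_{S''_a}.$$
Therefore $Q_W^0(\sigma'')=Q_W(\sigma)+2\gamma n\,\delta\delta^T+O(\eta n)$. Since $\tau\cdot\mathbf t=0$, we also have $|\delta_a(\sigma'')|\le\eta$. Apply Lemma 5(i) and take $\eta$ small. □

### 4.3 Final Construction

*Proof of Theorem 1.* We have $\mathbf 1_{S_a}=p_a\mathbf 1+\delta_a\mathbf t+\mathbf w_{S_a}$, with $\widehat A\mathbf 1=d\mathbf 1$ and $\widehat A\mathbf t=2c\sqrt d\,\mathbf t$. Hence
$$M(\sigma)=dn\,pp^T+2c\sqrt d\,n\,\delta\delta^T+Q_{\widehat A}(\sigma).\tag{8}$$
Also $\sqrt{nA_{uv}}$ is constant on each of the four blocks and equals $\sqrt d+O(1)$. So $\|Z-\sqrt d\,W\|=O(1)$, and Fact 4 holds with $\sqrt d\,W$ in place of $Z$.

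Given $\sigma$, pass to $\sqrt d\,W$ by Fact 4, apply Lemma 8 with $\varepsilon=d^{-1/6}$, and return to $\widehat A$ by Fact 4. The first and last steps preserve types. By (8), the resulting blind partition satisfies
$$M(\sigma')=M(\sigma)+2(\gamma-c)\sqrt d\,n\,\delta\delta^T+O(d^{1/3}n).$$
Taking $\gamma=c$ proves (a). Taking $\gamma=P_*$ proves (b), because $e(S_a,\bar S_a)=d|S_a|-M(\sigma)_{aa}$.

For (c), note that the random regular graph is the instance of our model with $k=1$. Fix the part sizes. Up to $O(d^{1/3}n)$, the following sets of matrices coincide:

1. the edge counts of the regular graph;
2. the matrices $dn\,pp^T+\sqrt d\,Q_W^0(\sigma)$, by Fact 4;
3. the matrices $dn\,pp^T+\sqrt d\,Q_W(\sigma)$ with $\sigma$ blind, by Lemma 5(ii) and (4);
4. the matrices $M(\sigma)$ with $\sigma$ blind, by Fact 4 and (8);
5. all matrices $M(\sigma)$, by (a). □

## 5 A Matching Algorithm

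### 5.1 Algorithm Sketch

We split along a minimum ratio cut and recurse. To see that the split is clean, we round an arbitrary set $S$ to a random union of clusters. The rounding gains at least $2m\|\mathbf w_S\|^2$ and loses $\mathbf w_S^T\widehat A\mathbf w_S$.

An eigenvalue bound on the loss would give about $2\sqrt d\,\|\mathbf w_S\|^2$, which is too weak. The decoys supply the missing factor $P_*$: a residual with more energy could be turned into a sign vector that violates (1).

### 5.2 Proof

**Lemma 9.** *Take the two clusters of the symmetric instance and fix $\varepsilon>0$. W.h.p. every $S\subseteq V$ satisfies*
$$\mathbf w_S^TW\mathbf w_S\le2P_*\|\mathbf w_S\|^2+\varepsilon n,$$
*and the same inequality holds with $\mathbf w^0_S$ in place of $\mathbf w_S$.*

*Proof.* We identify $S$ with $(S,\bar S)$ and write $p,\delta$ for $p_1,\delta_1$.

First let $S$ be blind. Put $\Lambda=\mathrm{diag}(\mathbf t)$ and $W'=\Lambda W\Lambda$, which has the same law as $W$. The set $U=(S\cap T_1)\cup(T_2\setminus S)$ has
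$$\mathbf w_U=\Lambda\mathbf w_S,\qquad|U|=n/2+O(1),\qquad\delta(U)=p-\tfrac12 .$$
Lemma 8 for $W'$, with $\gamma=P_*$, gives a blind $U'$ of size $|U|$ with
$$\mathbf w_{U'}^TW'\mathbf w_{U'}\ge\mathbf w_S^TW\mathbf w_S+2P_*(p-\tfrac12)^2n-\varepsilon n .$$
The vector $2\mathbf w_{U'}$ is within $O(n^{-1/2})$ of a sign vector. So by (1) the left side is at most $P_*n/2+\varepsilon n$. Hence
$$\mathbf w_S^TW\mathbf w_S\le2P_*p(1-p)n+2\varepsilon n\quad\text{for blind }S.\tag{9}$$

For arbitrary $S$, Lemma 8 for $W$ and (9) give
$$\mathbf w_S^TW\mathbf w_S\le2P_*\big(p(1-p)-\delta^2\big)n+3\varepsilon n=2P_*\|\mathbf w_S\|^2+3\varepsilon n .$$
The bound for $\mathbf w_S^0$ follows from Lemma 5(ii) and (9), since $\|\mathbf w^0_S\|^2=p(1-p)n$. Finally, rescale $\varepsilon$. □

We now return to the general model. Additive errors are too coarse for sets close to a union of clusters. For those we use the following estimate, proved after this section.

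**Fact 10.** *There is $\rho_0>0$, depending only on $w_{\min}$, such that for large $d$, w.h.p. every $S$ with $\|\mathbf w_S\|^2\le\rho_0n$ satisfies $|\mathbf w_S^T\widehat A\mathbf w_S|\le P_*\sqrt d\,\|\mathbf w_S\|^2$.*

Assume (2) and let $\alpha_r=n_r/n$. For $k\ge2$, let $\theta$ be the least ratio of a cut that respects the clusters. This number is not random. Define
$$g_r=d_{rr}-\theta\alpha_r .$$
Each vertex has at most $d/2-m$ neighbors outside its cluster, so $e(T_r,\bar T_r)\le(d/2-m)\,n\min(\alpha_r,1-\alpha_r)$. It follows that
$$\theta\max(\alpha_r,1-\alpha_r)\le d/2-m,\qquad\theta\le d,\qquad g_r\ge2m.\tag{10}$$
For $k=1$ we set $g_1=2m$. Let $\mathbf w_{S,r}$ be the restriction of $\mathbf w_S$ to $T_r$.

**Lemma 11.** *If $K$, and then $d$, are large enough in terms of $w_{\min}$, then w.h.p. every $S$ with $\mathbf w_S\ne0$ satisfies*
$$\mathbf w_S^T\widehat A\mathbf w_S<\sum_rg_r\|\mathbf w_{S,r}\|^2 .$$

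*Proof.* By Fact 10 and $g_r\ge2m$, we may assume $\|\mathbf w_S\|^2>\rho_0n$. Put $\eta=d^{-1/3}$, and call $T_r$ *tight* if $g_r\le\eta d$. We claim that w.h.p., for every set, the restriction $\mathbf x$ of its residual to the tight clusters satisfies
$$\mathbf x^TZ\mathbf x\le2P_*\sqrt d\,\|\mathbf x\|^2+O(d^{1/3}n).\tag{11}$$
This is trivial if no cluster is tight. In applying Lemma 9 we may discard up to three vertices to obtain divisibility by 4, at a cost of $o(n)$.

Suppose only $T_r$ is tight. The block of $Z$ on $T_r$ is $\sqrt{d_{rr}}$ times an $n_r$-dimensional copy of $W$. So (11) follows from the second inequality of Lemma 9.

Suppose at least two clusters are tight. By (2) and (10), a tight cluster has
$$\theta\alpha_r\ge(\tfrac12-\eta)d,\qquad\alpha_r\ge\tfrac12-\eta,\qquad d_{rr}\le(\tfrac12+\eta)d .$$
So exactly two clusters are tight, say $T_1$ and $T_2$, and at most $2\eta n$ vertices lie outside them. Moreover
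$$e(T_1,\bar T_1)\ge\theta\alpha_1(1-\alpha_1)n\ge(\tfrac12-\eta)^2dn,$$
and at most $2\eta dn$ of these edges miss $T_2$. Since $d_{12}\le d/2$, we get $d_{12}=(\frac12+O(\eta))d$.

Therefore $nA_{uv}=(1+O(\eta))d$ on $T_1\cup T_2$. On this set $Z$ differs from $\sqrt d\,W$ by $O(\eta\sqrt d)$ in norm. Fix two equal halves of $V$ that differ from $T_1,T_2$ in $O(\eta n)$ vertices. Then $\mathbf x$ is within $O(\sqrt{\eta n})$ of the residual of the same set relative to these halves. The first inequality of Lemma 9 gives (11), because $\sqrt{\eta d}=d^{1/3}$. This proves the claim.

By Fact 4 there is a set $S'$ of the same type as $S$ with $\mathbf w_S^T\widehat A\mathbf w_S\le\mathbf w_{S'}^TZ\mathbf w_{S'}+O(d^{1/3}n)$. Write $\mathbf w_{S'}=\mathbf x+\mathbf y$, with $\mathbf x$ supported on the tight clusters and $\mathbf y$ on the others. Since $\|Z\|=O(\sqrt d)$,
$$2\mathbf x^TZ\mathbf y+\mathbf y^TZ\mathbf y\le C\sqrt{dn}\,\|\mathbf y\|\le\tfrac12\eta d\,\|\mathbf y\|^2+O(d^{1/3}n).$$
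The norms $\|\mathbf w_{S,r}\|$ depend only on the type. So $\sum_rg_r\|\mathbf w_{S,r}\|^2\ge2m\|\mathbf x\|^2+\eta d\|\mathbf y\|^2$. Combining these bounds with (11),
$$\sum_rg_r\|\mathbf w_{S,r}\|^2-\mathbf w_S^T\widehat A\mathbf w_S\ge2Kd^{1/3}\|\mathbf x\|^2+\tfrac12d^{2/3}\|\mathbf y\|^2-Cd^{1/3}n,$$
where $C$ does not depend on $K$. The right side is positive if $K\ge C/\rho_0$ and $d^{1/3}\ge4K$. □

**Lemma 12.** *If $k\ge2$ and the conclusion of Lemma 11 holds, then every minimum ratio cut respects the clusters.*

*Proof.* Let $f(S)=e(S,\bar S)-\theta|S||\bar S|/n$. This is nonnegative on all unions of clusters. With $x_r=|S\cap T_r|/n_r$, the exact degrees give
$$f(S)=\sum_{r,s}n_r(d_{rs}-\theta\alpha_s)\,x_r(1-x_s)-\mathbf w_S^T\widehat A\mathbf w_S .$$
Let $U$ contain each $T_r$ independently with probability $x_r$. The terms with $r\ne s$ sum to $\mathbf Ef(U)\ge0$. The terms with $r=s$ sum to $\sum_rg_r\|\mathbf w_{S,r}\|^2$. So if $S$ splits a cluster then $f(S)>0$, and the ratio of $S$ exceeds $\theta$. □

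### 5.3 Final Algorithm

> **Algorithm 1** RatioCluster$(U,d,m)$, first called with $U=V$
>
> 1. Find a minimum ratio cut $(S,U\setminus S)$ of the subgraph induced on $U$.
> 2. If some vertex has fewer than $d/2+m$ neighbors on its own side, return $U$ as a cluster.
> 3. Otherwise call RatioCluster on $S$ and on $U\setminus S$.

*Proof of Theorem 3.* The subgraph induced on a union of clusters is again an instance of the model. It satisfies (2) with the same $d$, $m$ and $w_{\min}$. So w.h.p. Lemma 11 holds for all of the at most $2^k$ such subgraphs. If $U$ contains at least two clusters, the cut respects them by Lemma 12. By (2), the algorithm then recurses.

Now suppose $U=T_r$. Let $S$ be the smaller side of the cut, so that $\|\mathbf w_S\|^2\ge|S|/2$. Condition (2) and $d_{rr}\le d$ give $d_{rr}\ge2m$. By Lemma 11,
$$e(S,U\setminus S)=d_{rr}\|\mathbf w_S\|^2-\mathbf w_S^T\widehat A\mathbf w_S>(d_{rr}-2m)\frac{|S|}2\ge\Big(d_{rr}-\frac d2-m\Big)|S| .$$
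So some vertex of $S$ has fewer than $d/2+m$ neighbors in $S$, and the algorithm returns $T_r$. □

## Proofs (Facts 4 and 10)

We work in the configuration model. For each ordered pair $(r,s)$ take a set $H_{rs}$ of $n_rd_{rs}$ half-edges. A map $f$ assigns $d_{rs}$ of them to each vertex of $T_r$. A uniformly random matching $\pi$ pairs $H_{rs}$ with $H_{sr}$, and pairs $H_{rr}$ with itself. A loop adds 2 to the diagonal of $\widehat A$.

For fixed degrees the graph is simple with probability bounded away from zero, and it is then uniform; see [16]. So it suffices to prove both facts in this model.

*Proof of Fact 4.*

*Step 1: independent endpoints.* For each $(r,s)$, let $(N_{us})_{u\in T_r}$ be uniform multinomial counts with total $|H_{rs}|$. These vectors are independent of each other and of $\pi$. The sum $\sum_u(N_{us}-d_{rs})^2$ has mean at most $|H_{rs}|$ and variance at most $2d_{rs}^2n_r$. So w.h.p.
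$$\sum_{u\in T_r}(N_{us}-d_{rs})^2\le2|H_{rs}|\quad\text{for all }r,s.\tag{12}$$

Without looking at $\pi$, change $f$ on as few half-edges as possible to get a map $f'$ that assigns $N_{us}$ elements of $H_{rs}$ to $u$. By (12) and Cauchy–Schwarz, the number of changes is $\Delta=O(\sqrt d\,n)$.

Let $A'$ be the adjacency matrix defined by $f'$ and $\pi$. Randomly permuting each $H_{rs}$ preserves the law of $\pi$ and turns $f'$ into a uniformly random map. So each block of $A'$ consists of a fixed number of edges with independent uniform endpoints.

Condition on counts satisfying (12). Fix residuals $\mathbf x,\mathbf y$ and consider
$$X=\mathbf x^T(\widehat A-A')\mathbf y=\sum_h\big[\mathbf x(f(h))\,\mathbf y(f(\pi h))-\mathbf x(f'(h))\,\mathbf y(f'(\pi h))\big].$$
For $r\ne s$ with $d_{rs}>0$, the contribution of $H_{rs}$ to $\mathbf E[\mathbf x^TA'\mathbf y]$ is
$$\frac1{|H_{rs}|}\Big(\sum_{u\in T_r}N_{us}\mathbf x(u)\Big)\Big(\sum_{v\in T_s}N_{vr}\mathbf y(v)\Big).$$
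Residuals sum to zero on each cluster, so by (12) this is at most $2n$ in absolute value. For $r=s$ we omit the pairs of equal half-edges and divide by $|H_{rr}|-1$, which again gives $O(n)$. The same bounds hold for $\widehat A$. Hence $|\mathbf EX|=O(n)$.

The variable $X$ is determined by the partners of the $\Delta$ changed half-edges. Reveal these partners one at a time. The completions of two possible outcomes of a step correspond under a switching of two pairs, which changes $X$ by at most 16. Azuma's inequality gives
$$\Pr[|X-\mathbf EX|>z]\le2e^{-z^2/(512\Delta)}.$$
Take a union bound over the $4^n$ pairs of residuals. W.h.p., $Q_{\widehat A}(\sigma)=Q_{A'}(\sigma)+O(d^{1/4}n)$ for all $\sigma$.

*Step 2: independent entries.* Replace the number of edges in each block of $A'$ by a Poisson variable with the same mean. W.h.p. this adds or removes $o(n)$ edges, and so changes each $Q(\sigma)$ by $o(n)$.

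The resulting matrix $B$ has independent entries on and above the diagonal. Off the diagonal, $B_{uv}$ is Poisson with mean $A_{uv}$. On the diagonal, $B_{uu}$ is twice a Poisson variable with mean $A_{uu}/2$. So the entries of $B-A$ and $Z$ have the same means and variances. Also $Q_B=Q_{B-A}$, since $A$ annihilates residuals.

*Step 3: Gaussian entries.* For a symmetric matrix $X$, define the *profile*
$$P_X(\sigma)=\big(d^2\cdot\mathrm{type}(\sigma),\,Q_X(\sigma)\big)\in\mathbb R^{kq+q^2}.$$
For a point $\mathbf z$ let $D_{\mathbf z}(X)=\min_\sigma\|P_X(\sigma)-\mathbf z\|$. With $\lambda=d^{1/3}$, put
$$F(X)=-\lambda\log\sum_\sigma\exp\Big(-\sqrt{1+\|P_X(\sigma)-\mathbf z\|^2/\lambda^2}\Big).$$
Then $|F-D_{\mathbf z}|\le\lambda(1+n\log q)$. Each profile is affine in the entry $X_{uv}=X_{vu}$, with slope of norm at most $2q$. So the first derivative of $F$ in this entry is $O(1)$, and the third is $O(\lambda^{-2})$.

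Replace the entries one at a time and use Taylor's theorem, as in Lindeberg's method. This gives
$$|\mathbf EF(B-A)-\mathbf EF(Z)|\le\frac C{\lambda^2}\sum_{u\le v}\big(\mathbf E|B_{uv}-A_{uv}|^3+\mathbf E|Z_{uv}|^3\big)=O(dn/\lambda^2).$$
By the Efron–Stein inequality, $F(B-A)$ and $F(Z)$ have variance $O(dn)$. Together with Steps 1 and 2, this shows that w.h.p. $|D_{\mathbf z}(\widehat A)-D_{\mathbf z}(Z)|=O(d^{1/3}n)$.

Both $\widehat A$ and, w.h.p., $Z$ have norm $O(d)$. So all their profiles lie in a ball of radius $O(d^2n)$. This ball has a net of mesh $n$ whose size does not depend on $n$. Applying the last estimate on the net shows that the two sets of profiles are within Hausdorff distance $O(d^{1/3}n)$.

Partitions matched in this way have types within $O(d^{-5/3}n)$ of each other. We make the types equal by moving that many vertices. By (3), this changes $Q$ by $O(d^{1/6}n)$. □

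*Proof of Fact 10.* Let $U_r$ be the smaller of $S\cap T_r$ and $T_r\setminus S$. Put $U=\bigcup_rU_r$, $u=|U|$ and $\rho=u/n$; we may assume $u\ge1$. Then $u\le2\|\mathbf w_S\|^2$ and $\mathbf w_S=\sum_r\pm\mathbf w_{U_r}$. So
$$|\mathbf w_S^T\widehat A\mathbf w_S|\le\sum_{r,s}|e(U_r,U_s)-\mu_{rs}|,\qquad\mu_{rs}=|U_r||U_s|\frac{d_{rs}}{n_s},\tag{13}$$
where $\sum_{r,s}\mu_{rs}\le d\rho u/w_{\min}$.

*Case $\rho\le d^{-3}$.* Reveal the partners of the half-edges of $U$ one at a time. Each lands in $U$ with conditional probability at most $2\rho/w_{\min}$. So the probability that some set of size $u$ spans at least $2u$ edges is at most
$$\binom nu\binom{du}{2u}\Big(\frac{2\rho}{w_{\min}}\Big)^{2u}\le\Big(\frac{e^3d^2\rho}{w_{\min}^2}\Big)^u .$$
For large $d$, the sum over $1\le u\le n/d^3$ is $o(1)$. Outside this event, (13) is at most $5u$.

*Case $\rho>d^{-3}$.* Let $L=2u\log(e/\rho)$. We claim that for fixed $U,r,s$, with probability at least $1-4e^{-L}$,
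$$|e(U_r,U_s)-\mu_{rs}|\le C\big(\sqrt{\mu_{rs}L}+L\big).$$
For $r\ne s$ the count is hypergeometric with mean $\mu_{rs}$, and this is Bernstein's inequality.

For $r=s$, generate the matching by splitting $H_{rr}$ into two random halves and joining them by a random bijection. Suppose that $j$ of the $h=|U_r|d_{rr}$ half-edges of $U_r$ fall in the first half. By Hoeffding's inequality, $(2j-h)^2\le2hL$ with probability at least $1-2e^{-L}$. Given the halves, $e(U_r,U_r)$ is twice a hypergeometric variable. Its mean is
$$\frac{4j(h-j)}{|H_{rr}|}=\mu_{rr}-\frac{(2j-h)^2}{|H_{rr}|}\in[\mu_{rr}-2L,\ \mu_{rr}].$$
Bernstein's inequality again gives the claim.

There are at most $e^{L/2}$ sets of size $u$, and $L\ge2n/d^3$. So w.h.p. the claim holds for all sets in this case.

In both cases, (13) is at most $Cu\big(\sqrt{d\rho\log(e/\rho)}+\log d\big)$. Since $\rho\le2\rho_0$, this is at most $P_*\sqrt d\,u/2$ when $\rho_0$ is small and $d$ is large. □

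## 6 Conclusion

For large constant degree, optimizing cuts lowers the margin required in [10] to $P_*\sqrt d+O(d^{1/3})$, and the symmetric instance shows that it can go no further. The ratio cut already attains this limit.

Three questions remain. The window $O(d^{1/3})$ comes from our estimates, and we do not know the true second-order term. The lower bound assumes a bounded number of parts, and it does not address objectives that inspect individual vertex degrees. Finally, between the margins $P_*\sqrt d$ and $\sqrt d$ the planted bisection is optimal, but the eigenvalue bound does not certify this. It would be interesting to know whether any efficient certificate exists there.
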